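# Lower Bounds for Approximating the Minimum Covariance Determinant by Multistart Search and Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum covariance determinant (MCD) problem asks for $h$ of $n$ points in $\mathbb R^d$ whose covariance matrix has the least determinant. Wang and Xie approximate the $d$th root of this determinant within a factor $e^\varepsilon$ from about $n^{O(d/\varepsilon)}$ starting quadratic forms. We study how far this count can be reduced by multistart algorithms, whose runs do not communicate and each make up to $e^{\varepsilon d}$ adaptive minimization queries to the data. For large $d$, $10\log d\le \varepsilon d\le\log n\le d$, and $h=2d^3$, the number of runs that is necessary and sufficient is
$$\Big(\frac{\log n}{\varepsilon d}\Big)^{d^2/4}e^{\pm O(d^2)}.$$
The lower bound is unconditional. It also holds for adaptive statistical query algorithms that approximate the population MCD value. When $\log n$ is a large constant multiple of $\varepsilon d$, it equals $n^{\Omega(d/\varepsilon)}$, so neither class can improve the exponent $d/\varepsilon$. It further implies that the scheme of Wang and Xie, with $t$ points and grid parameter $d/t$, has worst-case ratio $1+\Theta(d/t)$ for $2d\le t\le cd^2/\log d$, even with $d^5$ concentration steps per start. The upper bound is a deterministic algorithm that works for every $h$.

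**Keywords.** Minimum covariance determinant, approximation schemes, lower bounds, multistart methods, statistical queries.

## 1 Introduction

### 1.1 Problem formulation

An instance consists of points $v_1,\dots,v_n\in\mathbb Q^d$ and a subset size $h\le n$. For nonempty $S\subseteq[n]$, let $C_S$ be the sample covariance matrix of the points indexed by $S$, with divisor $|S|$. The MCD problem is
$$v^\star=\min_{|S|=h}v(S),\qquad v(S)=\det(C_S)^{1/d}.\tag{1}$$
We call a feasible subset *$\varepsilon$-optimal* if $v(S)\le e^\varepsilon v^\star$.

Wang and Xie [1] find such a subset by quadratic-form selection (QFS). Put $r=d+1$ and $z_i=(v_i^\top,1)^\top$. Given $t\ge r$ and $\delta\in(0,1]$, let $K=\lceil\log h/\log(1+\delta)\rceil$. QFS first tests whether $v^\star=0$, and then forms all matrices
$$A=\frac rt\sum_{j=1}^t g_jz_{i_j}z_{i_j}^\top,\qquad i_j\in[n],\quad g_j\in\{1,1+\delta,\dots,(1+\delta)^K\}.\tag{2}$$
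Each positive definite $A$ proposes the $h$ indices with the smallest costs $z_i^\top A^{-1}z_i$, with ties broken by index. The best of these subsets and $[h]$ is within a factor $(1+\delta)t/(t-d)$ of $v^\star$. This guarantee calls for $t$ of order $d/\varepsilon$.

We ask how many starts are really needed. Throughout, $d_0$ is a sufficiently large absolute constant, and
$$d\ge d_0,\qquad 10\log d\le\varepsilon d\le\log n\le d,\qquad \Lambda:=\frac{\log n}{\varepsilon d}.\tag{3}$$
In this range $1\le\Lambda\le d$, and QFS uses $\exp(\Theta(\Lambda d^2))$ starts. We compare it with the following class.

**Definition 1** (Multistart algorithm)**.** A *query* specifies a positive integer $j\le d/\varepsilon$ and a Borel function $f:([n]\times\mathbb R^d)^j\to\mathbb R\cup\{+\infty\}$. Its answer is the tuple $((i_1,v_{i_1}),\dots,(i_j,v_{i_j}))$ of data points that minimizes $f$, with ties broken lexicographically by index. The indices in an answer are *seen*.

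A *run* makes at most $e^{\varepsilon d}$ queries, each of which may depend on its earlier answers. It may then propose a feasible subset of the indices it has seen. A *multistart algorithm* performs $R$ runs, which may share random bits but do not communicate, and returns one of their proposals. Computation is unrestricted.

### 1.2 Applications

One query reads a point with a given index. A sequence of $h$ queries finds the $h$ cheapest points under any cost function, since indices already chosen can be given infinite cost. A run can therefore carry out a start of QFS, or an elemental start of FAST-MCD [2]. It can then perform concentration steps, each of which selects the $h$ points nearest to the current subset in its Mahalanobis distance. One query also finds the best exchange in the method of Hawkins [3], or the best simultaneous exchange of $j\le d/\varepsilon$ points. Any other formula for turning a subsample into a starting ellipsoid is covered as well.

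The class excludes methods that pass information between starts or that average over all data. Section 4 treats the statistical query model, which permits both but supplies only approximate averages. We make no claim about unrestricted algorithms or about the branch-and-bound method of [1].

### 1.3 Relevant literature

Bernholt and Fischer [4] prove that MCD is NP-hard when $d$ is part of the input. Hardt and Moitra [5] and Gao et al. [6] prove hardness results for robust subspace recovery and for minimum-volume confidence ellipsoids under the small-set expansion conjecture. These results concern polynomial time and do not locate the exponent of an approximation scheme. Hawkins and Olive [7] show that common resampling algorithms for robust regression are inconsistent with a bounded number of starts. We know of no earlier lower bound matching the exponent or the ratio in [1].

Statistical queries were introduced by Kearns [8]. We use the oracle of Feldman et al. [9] and their method of answering from a reference distribution. The hard instances of Diakonikolas, Kane, and Stewart [10] hide a direction. Ours hide an entire shape matrix, which permits a bound exponential in $d^2$. The use of a many-sample likelihood ratio to control a single query appears in Brennan et al. [11]. On the algorithmic side, Diakonikolas et al. [12] list-decode the covariance of a Gaussian component of mass $\alpha$ in polynomial time. Their relative Frobenius error is $\mathrm{poly}(1/\alpha)$, which is too coarse to separate the shapes used here.

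Our algorithm starts from the auxiliary matrices of [1]. The idea of describing a covariance matrix by a few sample points and a grid correction comes from the compression schemes of Ashtiani et al. [13]. We balance the two parts and use unbiased rounding to reach the exponent $d^2/4$.

### 1.4 Summary of contributions

The results are asymptotic in $d$, and the absolute constants are large.

1. Under (3) and for $h=2d^3$, every multistart algorithm that finds an $\varepsilon$-optimal subset with probability $1/2$ needs $\Lambda^{d^2/4}e^{-O(d^2)}$ runs. For a large constant $\Lambda$, this is $n^{\Omega(d/\varepsilon)}$.

2. For $d<t\le cd^2/\log d$ and $\delta\ge1/d$, the worst-case ratio of QFS exceeds $1+cd/t$, even with $d^5$ concentration steps per start. Without concentration steps, this also holds on instances that retain half, or almost all, of the points. The instances have $e^{\Theta(d^2/t)}$ points.

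3. Under (3), approximating the population MCD value at mass $4d^3/n$ within a factor $e^\varepsilon$ takes $\Lambda^{d^2/4}e^{-O(d^2)}$ adaptive statistical queries, each with the accuracy of $n$ samples.

4. Under (3) and for every $h$, a deterministic algorithm finds an $\varepsilon$-optimal subset from $\Lambda^{d^2/4}e^{O(d^2)}$ starts. This matches the first bound and replaces the factor $\Lambda$ in the exponent of QFS by $\frac14\log\Lambda+O(1)$.

**Organization.** Section 2 constructs the hard instances. Sections 3 and 4 prove the two lower bounds. Section 5 gives the matching algorithm, and Section 6 lists open questions.

**Notation.** The unit ball of $\mathbb R^d$ is $\mathbb B$, and $\omega_m$ is the volume of the unit ball of $\mathbb R^m$. Logarithms are to base $e$. We use Stirling's bounds
$$m^{-1}(2\pi e/m)^{m/2}\le\omega_m\le(2\pi e/m)^{m/2},\qquad m\ge4,\tag{4}$$
and the monotonicity of scatter matrices,
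$$|S|\,C_S\succeq|S'|\,C_{S'},\qquad \varnothing\ne S'\subseteq S.\tag{5}$$

## 2 Instances with a hidden ellipsoid

We plant a few points in a random ellipsoid inside a uniform background. The background offers many competing shapes with similar objective values.

### 2.1 Construction

Assume (3), and set
$$\Delta=\varepsilon d,\qquad h=2d^3,\qquad \alpha=\frac{2h}n,\qquad k=4\Big\lceil\frac d\varepsilon\Big\rceil,\qquad \rho=(ne^\Delta)^{1/d}.$$
Then
$$d^{10}\le e^\Delta\le n,\qquad 4d\le k\le d^2,\qquad 4d^2\le k\Delta\le8d^2,\qquad\rho\le e^2.\tag{6}$$

Let $\mathcal T$ be the set of lower triangular $d\times d$ matrices $T$ with unit diagonal and $\|T-I\|_F^2\le\log n$. It is a Euclidean ball of dimension $D=d(d-1)/2$. Let $\pi$ be the uniform distribution on $\mathcal T$. Let $\mu_0$ be uniform on $\rho\mathbb B$, and let $\nu_T$ be uniform on $T\mathbb B\cap\rho\mathbb B$.

Put $\gamma=(\log n)/d$. For $u$ uniform on $\mathbb B$, we have $\mathbb E\|Tu\|^2=\|T\|_F^2/(d+2)\le1+\gamma$, while $\rho^2\ge1+2\gamma$. Markov's inequality gives $\mathbb P(Tu\in\rho\mathbb B)\ge\gamma/3\ge1/d$. Since $\det T=1$,
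$$\operatorname{vol}(T\mathbb B\cap\rho\mathbb B)\ge\frac{\omega_d}d,\qquad \frac{\mathrm d\nu_T}{\mathrm d\mu_0}\le d\rho^d\,\mathbf 1_{T\mathbb B}.\tag{7}$$

The random instance is generated as follows. Draw $T\sim\pi$. Independently, put each index of $[n]$ into a set $P$ of *planted* indices with probability $\alpha$. Given $T$ and $P$, draw independent points $x_i\sim\nu_T$ for $i\in P$ and $x_i\sim\mu_0$ for $i\notin P$. Obtain $v_i$ by rounding each coordinate of $x_i$ down to a multiple of $d^{-5d}$.

Call a $k$-tuple of points *regular* if its sample covariance matrix $C$ satisfies $\det(dC)\ge e^{-8\Delta}$.

**Proposition 1** (Objective gap)**.** *With probability at least $1-2^{-d}$, all of the following hold.*

*(a) Any $k$ of the points $x_i$, $i\in P$, form a regular tuple.*

*(b) Some $S^\circ\subseteq P$ of size $h$ has $\det(dM^\circ)\le2$, where $M^\circ=h^{-1}\sum_{i\in S^\circ}v_iv_i^\top$.*

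*(c) Every feasible $S$ with $|S\cap P|<k$ has $\det(dC_S)>2e^\Delta$.*

*(d) $v^\star>0$.*

Since $C_{S^\circ}\preceq M^\circ$, parts (b) and (c) force every $\varepsilon$-optimal subset to contain at least $k$ planted indices.

### 2.2 Proof of Proposition 1

We first bound the negative moments of a sample covariance determinant.

**Lemma 1** (Negative moments)**.** *Let $C$ be the sample covariance matrix of $l$ independent uniform points of $\mathbb B$, where $d\ge4$. If $s$ is a positive integer with $l-2s\ge2d$, then*
$$\mathbb E\det(dC)^{-s}\le l\,d^{\,l}\exp\Big(3d^2\sum_{i=1}^s\frac1{l-2i}\Big).$$

*Proof.* Regard the points as the columns of $X\in\mathbb R^{d\times l}$. The function $f(X)=\det(lC)^{-s}$ is homogeneous of degree $-2sd$. Let $\bar f$ be its mean on the unit sphere of $\mathbb R^{d\times l}$.

For a standard Gaussian $X$, the determinant $\det(lC)$ is distributed as a product of independent variables $\chi^2_{l-1},\dots,\chi^2_{l-d}$ [14, Section 3.2]. Also, $\|X\|_F^2\sim\chi^2_{ld}$ is independent of $X/\|X\|_F$. Since $\mathbb E(\chi_m^2)^{-s}=\prod_{i=1}^s(m-2i)^{-1}$ for $m>2s$,
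$$\bar f=\frac{\prod_{i=1}^{sd}(ld-2i)}{\prod_{i=1}^s\prod_{j=1}^d(l-j-2i)}\le d^{sd}\prod_{i=1}^s\Big(\frac{l-2i+2}{l-2i-d}\Big)^d\le d^{sd}\exp\Big(3d^2\sum_{i=1}^s\frac1{l-2i}\Big).$$
The first inequality groups the numerator into $s$ blocks of $d$ factors. The second uses $l-2i-d\ge(l-2i)/2$ and $2(d+2)\le3d$.

Let $\Omega=\{X:\|X\|_F^2\le l\}$. Radial integration shows that the mean of $f$ on $\Omega$ is $\bar f\,l^{-sd}\,l/(l-2s)$. We have $\mathbb B^l\subseteq\Omega$, and (4) gives $\operatorname{vol}\Omega\le(2\pi e/d)^{ld/2}\le d^{\,l}\omega_d^{\,l}$. Hence the mean of $f$ on $\mathbb B^l$ is at most $l\,d^{\,l}\,l^{-sd}\bar f$. The identity $\det(dC)^{-s}=(l/d)^{sd}f$ finishes the proof. □

Apply the lemma with $l=k$ and $s=k/4$, so that the sum is at most $1/2$. If $x\sim\nu_T$, then by (7) the density of $T^{-1}x$ is at most $d$ times the uniform density on $\mathbb B$. The map $T^{-1}$ preserves covariance determinants. Markov's inequality and (6) therefore give, for every $T\in\mathcal T$,
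$$\nu_T^{\otimes k}(\text{not regular})\le d^k\cdot e^{-2k\Delta}\cdot k\,d^ke^{3d^2/2}\le e^{-k\Delta}.\tag{8}$$

*Proof of Proposition 1.* We work with the unrounded points in Steps 1 and 2, and write $C'_S$ for their covariance matrices.

**Step 1. Planted points.** By (8), the expected number of planted $k$-subsets that are not regular is at most $(n\alpha)^ke^{-k\Delta}\le2^{-k}$. The Chernoff bound gives $\mathbb P(|P|<h)\le e^{-h/4}$. The uncentered second-moment matrix $M$ of any $h$ planted points satisfies $\operatorname{tr}(T^{-1}MT^{-\top})\le1$. The arithmetic–geometric mean inequality then gives $\det(dM)\le1$.

**Step 2. Background points.** Let $b=h-k$, an even integer in $[d^3,2d^3]$. Fix a set $S'$ of $b$ indices, and condition on $S'\cap P=\varnothing$. Note that $e^{2\Delta}\rho^{-2d}=n^{-2}$. Lemma 1 with $l=b$ and $2s=b-2d$ yields
$$\mathbb P\big(\det(dC'_{S'})\le e^{2\Delta}\big)\le n^{-(b-2d)}\,d^{\,b}\,b^{3d^2+1}.$$
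There are at most $(en/b)^b$ choices of $S'$. The probability that some background $b$-subset has so small a determinant is thus at most
$$(ed/b)^b\,n^{2d}\,b^{3d^2+1}\le\exp\big(-d^3+O(d^2\log d)\big).$$

The three failure probabilities sum to less than $2^{-d}$. Suppose that none of the failures occurs, and let $|S|=h$. If $|S\cap P|<k$, then $S$ contains $b$ background indices, and (5) gives
$$\det(dC'_S)\ge(1-k/h)^de^{2\Delta}\ge e^{2\Delta}/2.$$
Otherwise $S$ contains a regular tuple, and $\det(dC'_S)\ge(k/h)^de^{-8\Delta}\ge d^{-2d}e^{-8d}>d^{-3d}$.

**Step 3. Rounding.** All points have norm at most 8 before and after rounding. The matrices $dC'_S$ and $dM$ and their rounded versions therefore have operator norm at most $64d$. Rounding moves each matrix by at most $32d^{3/2}d^{-5d}$ in that norm. Its determinant changes by at most $d(64d)^{d-1}\cdot32d^{3/2}d^{-5d}\le d^{-3d}$. Since $e^{2\Delta}/2-1>2e^\Delta$, parts (b), (c), and (d) follow. □

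### 2.3 Ellipsoids containing a regular tuple

Both lower bounds rest on the next lemma, which is the source of the exponent $d^2/4$.

**Lemma 2** (Few ellipsoids contain a regular tuple)**.** *For every regular tuple $(y_1,\dots,y_k)$,*
$$\pi\{T:y_1,\dots,y_k\in T\mathbb B\}\le\sigma:=(e^{22}/\Lambda)^{d^2/4}.$$

*Proof.* Let $C$ be the covariance matrix of the tuple. Write $dC=L\operatorname{diag}(\lambda_1,\dots,\lambda_d)L^\top$, where $L$ is lower triangular with unit diagonal. Regularity means that $\prod_j\lambda_j\ge e^{-8\Delta}$. Hence $\sum_j\lambda_j\ge de^{-8\varepsilon}\ge d-8\Delta$.

Suppose that $T\mathbb B$ contains the tuple, and put $Y=T^{-1}L$. Then
$$\sum_j\lambda_j+\sum_{i>j}\lambda_jY_{ij}^2=d\operatorname{tr}(T^{-1}CT^{-\top})\le\frac dk\sum_{i=1}^k\|T^{-1}y_i\|^2\le d.$$
It follows that
$$\sum_j\lambda_j\le d,\qquad\sum_{i>j}\lambda_jY_{ij}^2\le8\Delta.\tag{9}$$
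We may assume the first inequality, since otherwise no such $T$ exists. It gives $\prod_{j\ge i}\lambda_j\le e^d$, and so $\prod_{j<i}\lambda_j\ge e^{-8\Delta-d}\ge e^{-9d}$ for every $i$. The second inequality in (9) thus confines $(Y_{ij})_{i>j}$ to an ellipsoid of volume
$$\omega_D(8\Delta)^{D/2}\prod_i\prod_{j<i}\lambda_j^{-1/2}\le\omega_D(8\Delta)^{D/2}e^{9d^2/2}.$$

The equation $TY=L$ reads $Y_{ij}=L_{ij}-T_{ij}-\sum_{j<a<i}T_{ia}Y_{aj}$ for $i>j$. When the entries are ordered by $i-j$, the bijection $T\mapsto Y$ has a triangular Jacobian with diagonal entries $-1$. It therefore preserves volume. Dividing by $\operatorname{vol}\mathcal T=\omega_D(\Lambda\Delta)^{D/2}$ bounds the probability by $e^{9d^2/2}(8/\Lambda)^{d(d-1)/4}$. Since $\Lambda\le e^d$, this is at most $(8e^{19}/\Lambda)^{d^2/4}\le\sigma$. □

## 3 A lower bound for multistart algorithms

**Theorem 1** (Multistart lower bound)**.** *There is an absolute constant $c_0$ with the following property. Assume (3), and let $h=2d^3$. On the random instance of Section 2.1, a multistart algorithm with $R$ runs returns an $\varepsilon$-optimal subset with probability at most*
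$$2^{-d}+R\,(c_0/\Lambda)^{d^2/4}.\tag{10}$$
*More precisely, outside an event of at most this probability, the conclusions of Proposition 1 hold and every run sees fewer than $k$ planted indices.*

The answer to a query depends on all $n$ points. The proof uses the fact that the answer does not change when points outside it are deleted.

### 3.1 Proof of Theorem 1

*Proof.* We may fix the random bits. Consider one run, and let $\mathcal E$ be the event that Proposition 1(a) holds and the run sees at least $k$ planted indices. We show that
$$\mathbb P(\mathcal E)\le e^{64d^2}\sigma.\tag{11}$$
The theorem then follows from Proposition 1 and a union bound over the runs, with $c_0=e^{278}$. By composing the query functions with the rounding map, we may regard the run as acting on the unrounded points $x=(x_1,\dots,x_n)$.

**Step 1. Deleting unseen points.** For $J\subsetneq[n]$, execute the run with every minimization restricted to tuples whose indices avoid $J$. Let $O(x,J)$ be the set of indices seen in this execution. It depends only on $J$ and $(x_i)_{i\notin J}$, and $|O(x,J)|\le ke^\Delta\le e^{2\Delta}$.

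Suppose that $\mathcal E$ occurs. Stop the original run at the first query after which it has seen at least $k$ planted indices, and let $F$ be the set of planted indices seen so far. One answer has at most $k$ indices, so $k\le|F|\le2k$. Put $J=P\setminus F$.

Every answer up to the stopping time avoids $J$. By induction on the queries, the restricted execution asks the same queries and receives the same answers up to that time. Hence $F\subseteq O(x,J)$. Let $x_{F^-}$ be the tuple of points with the $k$ smallest indices in $F$. We have shown that $\mathcal E$ is contained in the union, over disjoint $J,F\subseteq[n]$ with $k\le|F|\le2k$, of the events
$$\{P=J\cup F,\quad F\subseteq O(x,J),\quad x_{F^-}\text{ is regular}\}.\tag{12}$$

**Step 2. Changing the measure.** Let $w_J=\alpha^{|J|}(1-\alpha)^{n-|J|}$, so that $\sum_Jw_J\le1$. Since $\alpha\le1/2$,
$$\mathbb P(P=J\cup F)\le w_J(2\alpha)^{|F|}.$$
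Given $P=J\cup F$, the points $(x_i)_{i\notin J}$ have density
$$\int\prod_{i\in F}\frac{\mathrm d\nu_T}{\mathrm d\mu_0}(x_i)\,\mathrm d\pi(T)$$
with respect to independent draws from $\mu_0$. By (7) and Lemma 2, this density is at most $(d\rho^d)^{|F|}\sigma$ wherever $x_{F^-}$ is regular.

**Step 3. Counting.** Let $\mathbb E_0$ denote expectation under independent draws from $\mu_0$. Summing the probabilities of the events (12) gives
$$\mathbb P(\mathcal E)\le\sigma\sum_Jw_J\,\mathbb E_0\sum_{\substack{F\subseteq O(x,J)\\k\le|F|\le2k}}(2\alpha d\rho^d)^{|F|}\le\sigma\sum_{l=k}^{2k}\big(e^{2\Delta}\cdot2\alpha d\rho^d\big)^l.$$
The factor $n$ cancels, because $2\alpha d\rho^d=8d^4e^\Delta\le e^{2\Delta}/2$. The last sum is therefore at most $e^{8k\Delta}\le e^{64d^2}$, which proves (11). □

### 3.2 Consequences for quadratic-form selection

Let $\Lambda_0=e^{16}c_0$. Then $(c_0/\Lambda)^{d^2/4}\le e^{-4d^2}$ whenever $\Lambda\ge\Lambda_0$.

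**Corollary 1** (Exponent of $n$)**.** *Let $d\ge d_0$, $10(\log d)/d\le\varepsilon\le1/(2\Lambda_0)$, $n=\lceil e^{\Lambda_0\varepsilon d}\rceil$, and $h=2d^3$. A multistart algorithm that finds an $\varepsilon$-optimal subset with probability at least $1/2$ on every such instance has at least $n^{d/(2\Lambda_0\varepsilon)}$ runs.*

*Proof.* Condition (3) holds with $\Lambda_0\le\Lambda\le2\Lambda_0$. By (10), $R\ge e^{d^2}=n^{d/(\Lambda\varepsilon)}$. □

**Corollary 2** (Ratio of QFS)**.** *There is an absolute constant $c>0$ with the following property. Let $d\ge d_0$, $d<t\le cd^2/\log d$, and $\delta\in[1/d,1]$. Put $n=\lfloor e^{d^2/t}\rfloor$ and $h=2d^3$.*

*(i) On some rational instance with $n$ points and subset size $h$, QFS returns a subset with $v(S)>(1+cd/t)v^\star$. This remains true if each candidate is refined by up to $\max\{d^5,e^{cd^2/t}\}$ concentration steps.*

*(ii) For every integer $0\le N\le n^2$, the output of QFS without concentration steps satisfies the same inequality on some rational instance with $n+N$ points and subset size $h+N$.*

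*Proof.* Take $c=1/(20\Lambda_0)$ and $\varepsilon=(\log n)/(\Lambda_0d)$. Since $d^2/(2t)\le\log n\le d$, we have $\Delta\ge10cd^2/t\ge10\log d$. Thus (3) holds with $\Lambda=\Lambda_0$, and $e^\varepsilon\ge1+cd/t$. In both parts the grid has $K\le1+6d^2$, so $(n+1)(K+1)\le n^2$.

For (i), use one run for each index–weight tuple and one for the initial subset $[h]$. A run makes at most $e^{\Delta/2}$ concentration steps, and hence at most $3he^{\Delta/2}\le e^\Delta$ queries. There are at most $2n^{2t}\le2e^{2d^2}$ runs, so (10) is less than one. On an instance outside the exceptional event, $v^\star>0$ and no candidate is $\varepsilon$-optimal.

For (ii), append $N$ copies of the origin to the random instance. Each matrix (2) is determined by the weights and by $t$ choices among the $n$ original indices and the origin. Let the corresponding run propose the $h$ cheapest original points. Add one run that proposes $[h]$. Again there are at most $2n^{2t}$ runs, so we can fix an instance outside the exceptional event.

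Every candidate $S$ of QFS has at least $h$ original indices, so it contains the proposal $S_1$ of its run. By (5), $(h+N)C_S\succeq hC_{S_1}$. The set $S_2$ consisting of $S^\circ$ and the $N$ origins satisfies $(h+N)C_{S_2}\preceq hM^\circ$. Proposition 1(b) and (c) now give $\det C_S>e^\Delta\det C_{S_2}$. The optimal value remains positive by (5) and Proposition 1(d), so the initial test of QFS returns nothing. □

For $t\ge2d$ and $\delta\le d/t$, the guarantee of [1] is at most $1+4d/t$. The worst-case ratio of QFS is therefore $1+\Theta(d/t)$ whenever $2d\le t\le cd^2/\log d$ and $1/d\le\delta\le d/t$.

## 4 A lower bound for statistical queries

For a compactly supported distribution $\mu$ on $\mathbb R^d$, define the population MCD value at mass $\alpha$ by
$$v_\alpha(\mu)=\inf\{\det(\operatorname{Cov}\nu)^{1/d}:\nu\text{ is a probability measure with }\alpha\nu\le\mu\}.$$
The oracle $\mathrm{VSTAT}(n)$ of [9] receives a measurable function $\phi:\mathbb R^d\to[0,1]$. Writing $p=\mu\phi$ for its mean, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. An algorithm in this model has unlimited memory and chooses its queries adaptively.

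**Theorem 2** (Statistical query lower bound)**.** *Assume (3), and let $\alpha=4d^3/n$. Suppose that a randomized algorithm makes at most $R$ queries to $\mathrm{VSTAT}(n)$. Suppose also that, for every compactly supported $\mu$ and every valid oracle, it returns a number in $[v_\alpha(\mu),e^\varepsilon v_\alpha(\mu)]$ with probability at least $2/3$. Then*
$$R\ge\tfrac13(\Lambda/c_0)^{d^2/4}.$$

With the parameters of Corollary 1, this is again $n^{\Omega(d/\varepsilon)}$.

*Proof.* Let $\mu_T=(1-\alpha)\mu_0+\alpha\nu_T$.

**Step 1. The gap.** The choice $\nu=\nu_T$ and the arithmetic–geometric mean inequality give $v_\alpha(\mu_T)\le1/d$.

If $\alpha\nu\le\mu_0$, then $\nu$ has density at most $1/(\alpha\rho^d\omega_d)$. Its differential entropy is thus at least $\log(\alpha\rho^d\omega_d)$. The Gaussian maximizes entropy for a given covariance, so by (4),
$$(2\pi e)^{d/2}\det(\operatorname{Cov}\nu)^{1/2}\ge2he^\Delta\omega_d\ge e^\Delta(2\pi e/d)^{d/2}.$$
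Hence $v_\alpha(\mu_0)\ge e^{2\varepsilon}/d$. No output is correct for both $\mu_0$ and $\mu_T$.

**Step 2. One query.** Fix $\phi$, and put $a=\mu_0\phi$. Let $\mathcal A$ be the set of $T$ for which $a$ is not a valid answer under $\mu_T$. We claim that $\pi(\mathcal A)\le e^{24d^2}\sigma$. We may assume that $\mathcal A\neq\varnothing$ and, after replacing $\phi$ by $1-\phi$ if necessary, that $a\le1/2$.

The mean $p=\mu_T\phi$ satisfies $p(1-p)\ge(1-\alpha)^2a/2\ge a/4$. For $T\in\mathcal A$, therefore,
$$\alpha|\nu_T\phi-a|>\max\{1/n,\sqrt{a/(4n)}\}.$$
Since $4n\alpha^2=16h^2/n\le1$, we have $\alpha a\le\sqrt{a/(4n)}$. Thus $\nu_T\phi>a$, and it follows that
$$\nu_T\phi>\frac1{2h},\qquad a\le4n\alpha^2=\frac{16h^2}n.$$

Define $\Phi(y_1,\dots,y_k)=\prod_i\phi(y_i)$ on regular tuples and $\Phi=0$ elsewhere. By (8), every $T\in\mathcal A$ satisfies
$$\nu_T^{\otimes k}\Phi\ge(2h)^{-k}-e^{-k\Delta}\ge\tfrac12(2h)^{-k}.$$
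On the other hand, (7) and Lemma 2 give
$$\int\nu_T^{\otimes k}\Phi\,\mathrm d\pi(T)\le\sigma(d\rho^da)^k\le\sigma(16h^2de^\Delta)^k.$$
Consequently $\pi(\mathcal A)\le2(256d^{10}e^\Delta)^k\sigma\le e^{3k\Delta}\sigma\le e^{24d^2}\sigma$.

**Step 3. Adaptive queries.** Let the oracle answer $\mu_0\phi$ whenever that answer is valid, and the true mean otherwise. Fix the random bits, and consider the queries made under $\mu_0$. By Step 2, the execution under $\mu_T$ is identical, except for a set of $T$ of measure at most $Re^{24d^2}\sigma$. Averaging over the random bits and using Step 1 gives $Re^{24d^2}\sigma\ge1/3$. Finally, $e^{24d^2}\sigma\le(c_0/\Lambda)^{d^2/4}$. □

## 5 A matching approximation algorithm

### 5.1 Coarse selection with a lattice correction

We enumerate the matrices (2) only at the coarse accuracy $(\log n)/d$, which takes $e^{O(d^2)}$ tuples. A fixed family of triangular matrices supplies the remaining accuracy. Assume (3) with rational $\varepsilon$, and set
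$$\eta=\frac{\lceil\log n\rceil}d,\qquad t=d+\Big\lceil\frac d\eta\Big\rceil,\qquad\delta=\eta,\qquad\theta=\big\lceil\sqrt{3r/\varepsilon}\,\big\rceil^{-1}.$$
Then $\varepsilon\le\eta\le\min\{1,2\Lambda\varepsilon\}$ and $\varepsilon/(12r)\le\theta^2\le\varepsilon/(3r)$.

Let $\mathcal N$ be the family of lower triangular $r\times r$ matrices with two properties. The diagonal entries are integer powers of $1+\varepsilon/8$ in $[1/r,r]$. The strictly lower triangular part has entries in $\theta\mathbb Z$ and Frobenius norm at most $3\sqrt{\eta r}$.

**Algorithm 1** Quadratic-form selection with a lattice correction

**Require:** Points $v_i\in\mathbb Q^d$, a subset size $h$, and a rational $\varepsilon$ satisfying (3).
**Ensure:** An $\varepsilon$-optimal subset.

1. If $h\le d$, return $[h]$.
2. For every set of $d$ indices, propose the $h$ points nearest to the affine hull of the corresponding points.
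3. For every positive definite matrix $A$ of the form (2):
   - Compute a rational square matrix $G$ with $A\preceq GG^\top\preceq(1+\eta)A$, by rounding up the square roots of the pivots in an $LDL^\top$ factorization.
   - For every $H\in\mathcal N$, propose the $h$ indices with the smallest costs $\|HG^{-1}z_i\|^2$.
4. Return the proposal with the smallest covariance determinant.

**Theorem 3** (Matching upper bound)**.** *Under (3), and for every $h\le n$, Algorithm 1 returns an $\varepsilon$-optimal subset. It makes at most $(c_1\Lambda)^{d^2/4}$ proposals, where $c_1$ is an absolute constant. Each proposal takes time polynomial in the encoding length of the data and $\varepsilon$.*

A proposal needs at most $t+h$ queries, and $t\le d^2$. For $h=2d^3$, Algorithm 1 is therefore a multistart algorithm. Theorems 1 and 3 then show that the optimal number of runs is $\Lambda^{d^2/4}e^{\pm O(d^2)}$.

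### 5.2 Proof of Theorem 3

Write $Z_S=\sum_{i\in S}z_iz_i^\top$, so that $\det Z_S=h^r\det C_S$ for feasible $S$. We use two results of Wang and Xie.

- For $h>d$, $v^\star=0$ exactly when the affine hull of some $d$ data points contains $h$ data points [1, Proposition 1].
- If $|S|=h$ and $Z_S\succ0$, then some positive definite matrix $A$ of the form (2) satisfies the following bounds [1, Lemma 2 and the proof of Theorem 1]:

$$\operatorname{tr}(Z_S^{-1}A)\le(1+\delta)r,\qquad\operatorname{tr}(A^{-1}Z_S)\le\frac{rt}{t-d}.\tag{13}$$

*Proof.* Lines 1 and 2 settle the case $v^\star=0$. Assume that $v^\star>0$, and let $Z=Z_{S^\star}$ for an optimal subset $S^\star$.

**Step 1. An exact correction.** Take $A$ as in (13) for $S^\star$, with its matrix $G$. Since $t/(t-d)\le1+\eta$, the traces of $G^{-1}ZG^{-\top}$ and its inverse have product at most $(1+\eta)^3r^2$. Choose $\kappa>0$ so that $M=\kappa G^{-1}ZG^{-\top}$ satisfies
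$$\operatorname{tr}M=\operatorname{tr}M^{-1}\le(1+\eta)^{3/2}r\le(1+2\eta)r\le3r.$$
Let $H_0$ be the inverse of the lower triangular Cholesky factor of $M$. Then $H_0MH_0^\top=I$, $\|H_0\|_F^2=\operatorname{tr}M^{-1}$, and $\|H_0^{-1}\|_F^2=\operatorname{tr}M$.

The diagonal entries of $H_0$ and $H_0^{-1}$ are reciprocal, so they lie in $[(3r)^{-1/2},(3r)^{1/2}]$. Together they contribute at least $2r$ to $\|H_0\|_F^2+\|H_0^{-1}\|_F^2$. The strictly lower triangular part of $H_0$ therefore has norm at most $2\sqrt{\eta r}$.

**Step 2. Rounding the correction.** Choose a diagonal matrix $W$ with entries in $[(1+\varepsilon/8)^{-1},1]$ so that the diagonal of $WH_0$ consists of powers of $1+\varepsilon/8$. Round each entry below the diagonal of $WH_0$ to an adjacent multiple of $\theta$, independently and without bias. Call the result $H$. The rounding error has norm at most $\theta r\le\sqrt{\eta r}$, so $H\in\mathcal N$ for every outcome.

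Each rounding error has variance at most $\theta^2/4$. Hence
$$\mathbb E\operatorname{tr}(HMH^\top)\le\operatorname{tr}W^2+\frac{\theta^2}4\,r\operatorname{tr}M\le\Big(1+\frac\varepsilon4\Big)r.$$
Fix an outcome $H$ whose trace is at most this bound. Rounding below the diagonal leaves the determinant unchanged, so $\det(HMH^\top)=\det W^2\ge e^{-\varepsilon r/4}$.

Let $S$ be the proposal for $(A,H)$, and put $M_S=\kappa G^{-1}Z_SG^{-\top}$. Since $S$ has the least total cost, $\operatorname{tr}(HM_SH^\top)\le\operatorname{tr}(HMH^\top)$. The arithmetic–geometric mean inequality gives
$$\Big(\frac{v(S)}{v^\star}\Big)^d=\frac{\det(HM_SH^\top)}{\det(HMH^\top)}\le\Big(1+\frac\varepsilon4\Big)^re^{\varepsilon r/4}\le e^{\varepsilon d}.$$

**Step 3. Counting.** Line 2 makes at most $n^d\le e^{d^2}$ proposals. Since $K\le1+2d$ and $t\le3d/\eta$, there are at most $n^{2t}\le e^{6d^2}$ index–weight tuples. The diagonal of a matrix in $\mathcal N$ can be chosen in $e^{O(d\log d)}$ ways.

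The strictly lower triangular part is a lattice point in dimension $m=d(d+1)/2$. The cubes of side $\theta$ centered at the admissible points have disjoint interiors and lie in a ball of radius $4\sqrt{\eta r}$. By (4), their number is at most
$$\Big(\frac{2\pi e}m\cdot\frac{16\eta r}{\theta^2}\Big)^{m/2}=(O(\Lambda))^{d(d+1)/4}.$$
Since $\Lambda^{d/4}\le e^{d^2/4}$, the total number of proposals is at most $(c_1\Lambda)^{d^2/4}$. The lattice points can be listed coordinate by coordinate. All other operations are rational linear algebra on numbers of polynomial length. □

## 6 Conclusion and research directions

In the range (3) and for $h=2d^3$, multistart approximation of MCD takes $\Lambda^{d^2/4}e^{\pm O(d^2)}$ runs. The enumeration of Wang and Xie thus has the optimal order of exponent in this class when $\log n$ is a large constant multiple of $\varepsilon d$. As $\Lambda$ grows, a lattice correction reduces its exponent to the optimal leading term $\frac14d^2\log\Lambda$. The same lower bound holds for statistical queries.

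Several cases remain open. Our lower bounds say nothing when $\log n$ is much smaller than $\varepsilon d$. For $h\ge n/2$, we treat only QFS without concentration steps. For $t$ close to $d$, we prove a constant ratio above one, while the guarantee $t/(t-d)$ is unbounded. It also remains to decide whether a worst-case complexity hypothesis implies an $n^{\Omega(d/\varepsilon)}$ bound for unrestricted algorithms.
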